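# No Universal Generator for Point Processes with Slowly Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural point processes can approximate an intensity function along a given event sequence. We ask whether a model that runs on its own output can reproduce a target process over any number of events. We consider continuous intensities that are bounded above and away from zero, and measure memory by the largest influence of the events more than $k$ steps in the past. If this influence is $O(k^{-\alpha})$ with $\alpha>1/2$, one UNIPoint network achieves any prescribed accuracy at all horizons. For every $0<\alpha<1/2$, we construct a target with this memory and with stationary ergodic interarrival times that no such network can generate. Matching its first $n$ events to within an absolute constant, in edit distance per event, requires size $\exp(n^{1-2\alpha-o(1)})$, where size bounds both the number and the magnitude of the weights. The same bound holds for the length of any sampling program, and for any prescribed countable family of architectures that satisfy a weak covering condition. Yet the intensity of this target can be approximated uniformly over all histories.

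**Keywords:** universal approximation, point process, sequence generation, fading memory, lower bounds

## 1. Introduction

Temporal point processes describe the timing of earthquakes, trades and online activity. Neural models of them (Du et al., 2016; Mei and Eisner, 2017) are motivated by the hope that one architecture can stand in for any process. Soen et al. (2020) gave this hope a mathematical form. Their UNIPoint model lets a recurrent network choose a sum of basis functions after each event. They prove that, for a given intensity and a given finite event sequence, some network approximates the intensity along that sequence. The published version of their paper (Soen et al., 2021) states the underlying question: can one general model represent all point processes?

In simulation and forecasting, the sequence is not given. The model draws each event from its own intensity, so one error changes every later input. We therefore ask whether the sequences that a model *generates* can stay close to those of the target, however long they are.

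We show that the answer is negative, even for bounded continuous intensities with fading memory, and we locate the decay rate at which universality is lost. The reason for the threshold is simple. A bias of size $k^{-\alpha}$, sustained over $k$ events, carries about $k^{1-2\alpha}$ bits. When $\alpha>1/2$, the remote past can tell the future almost nothing. When $\alpha<1/2$, it can name an entry in an exponentially large table. We make that entry visible in the event times, so that a successful generator must store much of the table.

The paper makes three contributions.

**(C1)** A size lower bound of $\exp(n^{1-2\alpha-o(1)})$ for generating $n$ events of one stationary ergodic target with memory $O(k^{-\alpha})$, for each $0<\alpha<1/2$ (Theorem 10). It covers real-weight UNIPoint networks, all sampling programs, and any countable collection of *tame* model classes fixed in advance. This is the main result.

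**(C2)** The complementary positive result: for continuous intensities bounded above and away from zero, with square-summable memory, one UNIPoint network is accurate at all horizons (Theorem 4).

**(C3)** The location of the threshold at $k^{-1/2}$, up to powers of $\log k$. For the slower rates, arbitrarily small errors in intensity and likelihood coexist with a fixed error in generation (Corollary 11).

## 2. Related Work & Notation

### 2.1 Neural Point Processes

Omi et al. (2019) and Shchur et al. (2020) discuss universality for the next event, and Soen et al. (2020) treat one fixed sequence. Chen et al. (2024) prove excess likelihood bounds for recurrent models of Poisson and Hawkes processes on a bounded interval. These results do not concern generation over a growing horizon.

### 2.2 Approximation with Fading Memory

Filters with fading memory can be approximated uniformly in time when their input is supplied externally (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018). Lemma 3 is a version of this classical fact. Li et al. (2021), Song (2026) and Feng and Meng (2026) quantify the cost of memory for linear functionals, forecast risk and sequence-level divergence. Our lower bound concerns a target that finite networks predict arbitrarily well per event. It applies also to generators that make no attempt to match the target's predictions.

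### 2.3 Chains with Complete Connections

For finite-alphabet chains with positive transition probabilities, square-summable memory gives a unique stationary law (Johansson and Öberg, 2003). The block coupling of Johansson et al. (2012) gives control in Ornstein's $\bar d$ distance, and our proof of Theorem 4 adapts it. Berger et al. (2023) prove uniqueness in part of the critical regime.

In the other direction, Bramson and Kalikow (1993) constructed a chain with several stationary laws. Berger et al. (2018) did so with memory in $\ell^{2+\varepsilon}$. We borrow their idea of relaying a weak signal from long scales to short ones. Non-uniqueness shows that a particular transition rule is unstable, but it leaves open whether some other small model generates the same process. Theorem 10 excludes this for our target.

The proof also uses nested block codes and edit distance, both familiar in ergodic theory (Feldman, 1976), the list-decoding view of expanders (Guruswami et al., 2009), and metric entropy (Kolmogorov and Tikhomirov, 1959). Ornstein and Weiss (1990) showed that general ergodic processes cannot be consistently estimated in $\bar d$. That result imposes no memory condition.

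### 2.4 Notation

Write $\sigma(x)=(1+e^{-x})^{-1}$ and $f_{\mathrm{SP}}(x)=\log(1+e^x)$. Total variation distance is denoted $\mathrm{TV}$. A *substring* consists of consecutive entries. An *alignment* of two finite strings is an order-preserving matching between some of their positions.

## 3. Temporal Point Process

We describe a process by its interarrival times, or *gaps*, $\tau_1,\tau_2,\dots$. Given the history $x=(\tau_1,\dots,\tau_i)$, the next gap exceeds $\tau$ with probability $\exp(-\int_0^\tau\lambda(t\mid x)\,dt)$. Let $P_\lambda$ be the law of the gap sequence, started from the empty history. If a model stops producing events, its remaining gaps are $\infty$.

**Definition 1** An intensity is *valid* if $0<\lambda_-\le\lambda\le\lambda_+<\infty$ for constants $\lambda_\pm$, and, for each history length $i$, it extends continuously to $[0,\infty]^{i+1}$. Its *memory* is
$$\operatorname{var}_k(\lambda)=\sup|\lambda(\tau\mid x)-\lambda(\tau\mid x')|,$$
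where the supremum is over all $\tau$ and all histories $x,x'$ of length at least $k$ with the same last $k$ gaps.

The restrictions in this definition strengthen our negative result. They limit the positive one: for example, linear Hawkes intensities are unbounded and are not covered.

**Definition 2** For gap strings $x,z$, let $D(x,z)$ be the least cost of an alignment. A matched pair costs $|x_i-z_k|$, and an unmatched gap $\tau$ costs $1+\tau$. For two laws $P,Q$, put
$$d_n(P,Q)=\inf\mathbb E\,[D(x,z)/n],$$
where the infimum is over couplings of their first $n$ gaps.

This distance forgives occasional extra or missing events. It satisfies
$$\Big|\sum_i x_i-\sum_i z_i\Big|\le D(x,z)\le\sum_i|x_i-z_i|.\tag{1}$$

A UNIPoint network has weights $(W,v,b,A,B,h_0)$ and computes
$$h_i=\sigma(Wh_{i-1}+v\tau_i+b),\qquad (p_{i1},\dots,p_{iJ})=Ah_i+B,$$
$$\hat\lambda(\tau\mid\tau_1,\dots,\tau_i)=f_{\mathrm{SP}}\Big(\sum_{j=1}^J\phi(\tau;p_{ij})\Big).$$
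The bases of Soen et al. (2020) are the exponential $ce^{\beta\tau}$, the power law $c(1+\tau)^{-\beta}$, the sigmoid $c\,\sigma(\beta\tau+\gamma)$, the cosine $c\cos(\beta\tau+\gamma)$, and the ReLU $\max(0,\beta\tau+\gamma)$. A network has *size at most $s$* if it has at most $s$ weights, all real numbers in $[-s,s]$.

## 4. Point Process Universal Approximation

### 4.1 Approximation of the Intensity

**Lemma 3** Let $\lambda$ be valid with $\operatorname{var}_k(\lambda)\to0$, and let $\delta>0$. For the exponential, power law or sigmoid basis, some UNIPoint network satisfies $|\hat\lambda-\lambda|\le\delta$ at all times and for all histories.

**Proof** Choose $k$ with $\operatorname{var}_k(\lambda)\le\delta/2$, and pad histories by setting $\tau_i=-1$ for $i\le0$. The windows $(\tau_{i-k},\dots,\tau_i)$, with genuine gaps in $[0,\infty]$, form a compact space $\mathcal X$. Evaluating $\lambda$ on the genuine gaps of the window defines a continuous function $\lambda_k$ on $[0,\infty]\times\mathcal X$, within $\delta/2$ of $\lambda$.

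Use $k$ hidden units as a delay line: $z_i^1=\sigma(\tau_i)$ and $z_i^{l+1}=\sigma(z_{i-1}^l)$. Then $(\tau_i,z_{i-1})$ is a continuous injective function of the window. By the Stone–Weierstrass theorem, $f_{\mathrm{SP}}^{-1}\circ\lambda_k$ is a uniform limit of linear combinations of the functions
$$e^{-\beta\tau}\exp(-v\tau_i+w\cdot z_{i-1}),\qquad \beta,v\ge0,\quad w\in\mathbb R^k.$$
The same holds with $(1+\tau)^{-\beta}$ in place of $e^{-\beta\tau}$.

As $t\to\infty$, we have $e^t\sigma(y-t)\to e^y$ uniformly for $y$ bounded above. Each second factor can therefore be replaced by a multiple of one further hidden unit. For the sigmoid basis, replace $e^{-\beta\tau}$ in the same way. Initialise every unit at its value for the window $(-1,\dots,-1)$. The amplitudes are now linear in $h_i$, and the other basis parameters are constant. Since $f_{\mathrm{SP}}$ is 1-Lipschitz, the result follows. ∎

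### 4.2 Approximation for Generated Sequences

**Theorem 4** Let $\lambda$ be valid with $\sum_k\operatorname{var}_k(\lambda)^2<\infty$, and let $\varepsilon>0$. There is $\delta>0$ such that every intensity $\lambda'$ with $|\lambda'-\lambda|\le\delta$ satisfies $\sup_n d_n(P_\lambda,P_{\lambda'})\le\varepsilon$. In particular, this holds for some UNIPoint network with any basis from Lemma 3.

**Proof** Take $\delta\le\lambda_-/2$. Whatever the two histories are, both next-gap densities are at least $(\lambda_-/2)e^{-2\lambda_+\tau}$. The next gaps can thus be coupled to agree with probability at least $\rho=\lambda_-/(4\lambda_+)$.

If the histories share their last $l$ gaps, the Kullback–Leibler divergence between the next gaps is
$$\int_0^\infty e^{-\int_0^\tau\lambda}\Big(\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big)d\tau\le\frac{2(\operatorname{var}_l(\lambda)+\delta)^2}{\lambda_-^2}.\tag{2}$$
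Suppose that they share their last $k$ gaps. By the chain rule and Pinsker's inequality, the laws of the next $L$ gaps are within total variation
$$\lambda_-^{-1}\Big(2\sum_{l\ge k}\operatorname{var}_l(\lambda)^2+2L\delta^2\Big)^{1/2}.\tag{3}$$
This bound also holds when both histories are empty. Given $\eta>0$, choose $k$, then $L\ge k\rho^{-k}/\eta$, and then $\delta$, so that (3) is at most $\eta$.

Couple the sequences in blocks of $L$ gaps, using a maximal coupling for the first block. In each later block, couple one gap at a time until $k$ consecutive gaps agree. This takes at most $k\rho^{-k}$ steps on average. Use a maximal coupling for the rest of the block.

Each block has at most $2\eta L$ disagreements on average, and the first has none with probability at least $1-\eta$. Hence
$$\frac1n\sum_{i\le n}\mathbb P(\tau_i\ne\tau_i')\le4\eta\qquad\text{for every }n.$$
Also $\mathbb E(\tau_i-\tau_i')^2\le16/\lambda_-^2$. By (1) and the Cauchy–Schwarz inequality, $d_n\le8\sqrt\eta/\lambda_-$. ∎

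## 5. Limits of Universal Approximation

We first specify the models to be excluded. We then construct a signal that none of them can imitate, and finally a point process that carries this signal.

### 5.1 Model Classes

**Definition 5** A *model class* assigns to integers $s,n\ge2$ a set $\mathcal M_{s,n}$ of laws on $[0,\infty]^n$. These are the laws of the first $n$ gaps under its models of size at most $s$. The class is *tame* if there are a constant $C$ and sets $\mathcal N_{s,n}$ of at most $\exp((sn)^C)$ laws with the following property. Every $Q\in\mathcal M_{s,n}$ has some $Q'\in\mathcal N_{s,n}$ with
$$\mathrm{TV}(Q,Q')\le1/n+Q(\max_i\tau_i>n^2).$$

**Lemma 6** The following classes are tame.

1. Any fixed assignment of laws to finite bit strings, with size equal to string length.
2. Any class of intensity models with the following form, for some constant $C$. At size $s$ there are at most $\exp(s^C)$ architectures, each with at most $s$ weights in $[-s,s]$. The value $\lambda(\tau\mid x)$ is $\exp((sn)^C)$-Lipschitz in the weights whenever $\tau\le n^2$ and $x$ has at most $n$ gaps, each at most $n^2$.
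3. UNIPoint networks, with any mixture of the five bases.

**Proof** In case 1 there are fewer than $2^{s+1}$ models.

In case 2, a grid of $\exp((sn)^{O(1)})$ weight vectors approximates every intensity to within $n^{-4}$ on the stated range. Generate a model and its approximant by thinning the same planar Poisson process. Stop at the first disagreement, at the $n$th event, or when a gap exceeds $n^2$. This takes time at most $n^3$, so a disagreement has probability at most $1/n$.

Case 3 reduces to case 2. If each weight changes by at most $\eta$, the change $e_i$ in $h_i$, in the maximum norm, satisfies
$$e_0\le\eta,\qquad e_i\le s^2e_{i-1}+\eta(s^2+n^2+1).$$
The basis parameters are bounded by $s^3+s$. On this range, and for $\tau\le n^2$, each basis is $\exp((sn)^{O(1)})$-Lipschitz in its parameters. ∎

Case 1 includes every sampling program in a fixed language, with unlimited running time, memory and random bits. It therefore includes every implemented architecture whose weights are stored in finite precision. Case 2 allows real weights and exploding gradients.

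### 5.2 A Hierarchy of Codes

For the rest of this section, fix one of the decay rates
$$\omega(n)=n^{-\alpha}\quad(0<\alpha<\tfrac12),\qquad\text{or}\qquad\omega(n)=n^{-\alpha}(\log n)^5\quad(\alpha=\tfrac12).\tag{4}$$
Put $\nu=\lceil3/\alpha\rceil$ and
$$G(n)=\frac{n\,\omega(n)^2}{(\log n)^{\nu+2}}.$$
Thus $G(n)=n^{1-2\alpha-o(1)}$ in the first case, and $G(n)=(\log n)^2$ in the second.

Fix also finite sets $\mathcal Q_n$ of laws on $[0,\infty]^n$ such that
$$\log|\mathcal Q_n|\le\exp(3G(n)\log n)\qquad\text{for all large }n.\tag{5}$$
These will be the competing generators.

**Scales.** For a large integer $K$ and all $j\ge0$, set
$$n_0=\lceil e^K\rceil,\qquad r_j=(K+j)^\nu,\qquad n_{j+1}=r_jn_j,\qquad\eta_j=(K+j)^{-2},$$
$$m_j=n_j\,\omega(n_{j+1})^2/64,\qquad M_j=\lceil e^{m_j}\rceil.$$
All estimates below hold for every $j$ once $K$ is large enough. In particular:

- **(P1)** $\sum_j\eta_j\le1/100$, $\ \omega(n_1)\le1/100$, $\ \omega(n_{j+1})\le\omega(n_j)/2$, and $n_{j+1}\le n_j^2$.
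- **(P2)** $(\log n_j)^3\le\log M_j\le10^{-5}n_j$.
- **(P3)** $M_j\le M_{j+1}\le M_j^{\eta_jr_j/16}$.
- **(P4)** $\log|\mathcal Q_n|\le\sqrt{M_j}$ whenever $1000n_j\le n<1000n_{j+1}$.

To check these, note that $K+j\le\log n_j$ and that
$$\omega(n_{j+1})^2/\omega(n_j)^2\le r_j^{-\alpha}\le(K+j)^{-3}.$$
This gives (P1) and the upper bounds in (P2) and (P3).

Next, write $V(n)=n\omega(n)^2$, so that $m_j=V(n_{j+1})/(64r_j)$. Since $r_j\le(\log n_j)^\nu$, we obtain the lower bound in (P2). For $n$ as in (P4) we also obtain $m_j\ge G(n)(\log n)^2/64000$, which with (5) gives (P4).

Finally, $m_{j+1}\ge m_j$ follows from
$$V(n_{j+2})/V(n_{j+1})\ge\big(1+1/(K+j)\big)^\nu=r_{j+1}/r_j.$$
For $\alpha<1/2$, the left side is $r_{j+1}^{1-2\alpha}$. For $\alpha=1/2$, use $\nu=6$ and $\log n_{j+1}\le(K+j)\log r_{j+1}$.

**Letters and words.** Let $Y_j$ be a set of $M_j$ *letters*. Each $y\in Y_0$ will be given a word $w_0(y)\in\{\pm1\}^{n_0}$. Each $y\in Y_{j+1}$ will be given a list of $r_j$ *children* in $Y_j$. Its word $w_{j+1}(y)$ is the concatenation of their words.

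For $Z\subseteq Y_j$, let $Z^+\subseteq Y_{j+1}$ consist of the letters with at least $\eta_jr_j$ children in $Z$, counted with multiplicity.

**Resemblance.** Let $\mathcal A$ be the set of multiples of $10^{-3}$ in $[-1,1]$, and put $\kappa=10^7$. For a sign word $w$ and a string $u$ over $\mathcal A$, define
$$\operatorname{score}(w,u)=\max_{\text{alignments}}\Big[\sum_{(i,k)\text{ matched}}w_iu_k-\kappa\cdot\#\{\text{unmatched positions in }w\text{ and }u\}\Big].$$
The score is at most the length of $w$. If $w$ is cut into consecutive pieces $w^l$, an optimal alignment cuts $u$ into consecutive, possibly empty, pieces $u^l$ with
$$\operatorname{score}(w,u)\le\sum_l\operatorname{score}(w^l,u^l).\tag{6}$$

Put $\theta_j=1/100+\sum_{l<j}\eta_l\le1/50$. We say that $u$ *resembles* $y\in Y_j$ if $\operatorname{score}(w_j(y),u)\ge\theta_jn_j$. In that case an optimal alignment has at most $n_j/\kappa$ unmatched positions. So $u$ is nonempty and has length at most $2n_j$.

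To connect strings with gaps, define
$$\psi_j(\tau)=\cos\big(2\pi(j+1)e^{-\tau}\big).$$
For a gap string $z$, let $u(z)$ be the string of values $\psi_0(z_i)$, rounded to $\mathcal A$. Call $y\in Y_j$ *$Q$-heavy* if, with $Q$-probability greater than $1/(1000M_j)$, some substring of $u(z)$ resembles $y$.

**Lemma 7** The words $w_0$ and the lists of children can be chosen so that, for every $j$:

(a) every string resembles fewer than $n_j$ letters of $Y_j$;

(b) if $Z\subseteq Y_j$ and $0<|Z|\le\sqrt{M_j}$, then $|Z^+|<|Z|$;

(c) if $1000n_j\le n<1000n_{j+1}$ and $Q\in\mathcal Q_n$, then at most $\sqrt{M_j}$ letters of $Y_j$ are $Q$-heavy.

**Proof** We proceed upwards through the levels. With the lower levels fixed, choose all signs (if $j=0$) or all children (if $j\ge1$) independently and uniformly. We first show that, for every string $u$ and every $y\in Y_j$,
$$\mathbb P(u\text{ resembles }y)\le M_j^{-4}.\tag{7}$$
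We may assume that $u$ has length at most $2n_j$.

Let $j=0$. An alignment is determined by its unmatched positions, so at most $(3e\kappa)^{n_0/\kappa}\le\exp(10^{-5}n_0)$ alignments are relevant. By Hoeffding's inequality, each reaches $\theta_0n_0$ with probability at most $\exp(-5\cdot10^{-5}n_0)$. Now (P2) gives (7).

Let $j\ge1$, and abbreviate $r=r_{j-1}$ and $\eta=\eta_{j-1}$. For a fixed $Z\subseteq Y_{j-1}$ with $|Z|\le\sqrt{M_{j-1}}$, (P2) and (P3) give
$$\mathbb P(y\in Z^+)\le2^rM_{j-1}^{-\eta r/2}\le M_{j-1}^{-\eta r/4}\le M_j^{-4}.\tag{8}$$
Take $Z$ to be the set of letters resembled by some substring of $u$. By (a) at level $j-1$, we have $|Z|\le4n_j^2n_{j-1}\le\sqrt{M_{j-1}}$. If $u$ resembles $y$, and $y$ has $t$ children in $Z$, then (6) gives $\theta_jr\le t+\theta_{j-1}r$. Hence $y\in Z^+$, and (7) follows.

The choices made for different letters are independent. We use this to bound three failure probabilities.

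For (a), there are at most $2002^{2n_j}$ relevant strings. The failure probability is at most $2002^{2n_j}(M_j\cdot M_j^{-4})^{n_j}<1/4$.

For (b) at level $j-1$, take a union bound over sets $Z$ of size $t$ and over $t$ letters in $Z^+$. By (8), the failure probability is at most $\sum_{t\ge1}(M_{j-1}M_jM_j^{-4})^t<1/4$.

For (c), fix $n$ and $Q$. A string of length $n$ has at most $n^2$ nonempty substrings. By (7) and Markov's inequality, each letter is $Q$-heavy with probability at most $1000n^2M_j^{-3}\le M_j^{-2}$. So more than $\sqrt{M_j}$ letters are heavy with probability at most $M_j^{-\sqrt{M_j}}$. By (P4), the total failure probability is at most
$$1000\,n_{j+1}\,e^{\sqrt{M_j}}\,M_j^{-\sqrt{M_j}}<1/4.$$

Some choice at level $j$ avoids all three failures, and the induction continues. ∎

A *hierarchy* is a sequence of nested partitions of $\mathbb Z$ into intervals, called blocks. Each level-$j$ block has length $n_j$ and carries a letter of $Y_j$. For $j\ge1$, its sub-blocks carry the children of that letter, in order.

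Record for each index its letter and its position at every level. The hierarchies then form a closed, shift-invariant subset of a product of finite sets. This set is nonempty by compactness. Write $y_j(i)$ for the level-$j$ letter at index $i$.

**Lemma 8** Under any shift-invariant law on hierarchies, $\mathbb P(y_j(0)\in Z)\le1/100$ for every $Z\subseteq Y_j$ with $|Z|\le\sqrt{M_j}$.

**Proof** By invariance, the position of $0$ in its level-$(j+1)$ block is uniform and independent of that block's letter. Therefore
$$\mathbb P(y_j(0)\in Z)\le\eta_j+\mathbb P(y_{j+1}(0)\in Z^+).$$
By Lemma 7(b) and (P3), the sets $Z,Z^+,Z^{++},\dots$ strictly decrease in size until they are empty. Summing the $\eta_l$ proves the claim. ∎

### 5.3 A Point Process That Carries the Hierarchy

Given a hierarchy, let $S_0\in\{\pm1\}^{\mathbb Z}$ be obtained by writing $w_0(y)$ on each level-0 block with letter $y$. On a level-$j$ block with letter $y$, it then spells $w_j(y)$.

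**Lemma 9** There is a stationary ergodic joint law of a hierarchy and a gap sequence $(\tau_i)_{i\in\mathbb Z}$ with
$$\mathbb E[S_0(i)\psi_0(\tau_i)]\ge1/16.\tag{9}$$
Moreover, $(\tau_i)_{i\ge1}$ has law $P_\lambda$ for a valid intensity with $1/3\le\lambda\le3$ and $\operatorname{var}_k(\lambda)=O(\omega(k))$.

**Proof** Each function $\psi_j$ serves as a separate channel. Channel $j$ listens for a letter on the weaker channel $j+1$, and then announces that letter's children.

*Step 1: call signs.* Put $c_0=w_0$. For $j\ge1$, we choose call signs $c_j(y)\in\{\pm1\}^{n_j}$ with the following property. For all letters $y,y',y''$ and offsets $0\le d<n_j$, the inner product of $c_j(y)$ with the window at offset $d$ in $c_j(y')c_j(y'')$ is at most $n_j/4$, unless $d=0$ and $y=y'$.

To see that this is possible, choose the signs independently and uniformly. Each such inner product has mean zero. It involves at most $2n_j$ signs, each of which changes it by at most 4. By McDiarmid's inequality and (P2), the total failure probability is at most $M_j^3n_je^{-n_j/256}<1$.

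*Step 2: the transition rule.* Put $a_0=1/8$ and $a_j=\omega(n_{j+1})$ for $j\ge1$. By (P1), $\sum_ja_j\le1/4$. For $j\ge1$, $y\in Y_j$ and $e\in\mathbb Z$, define the detector
$$T_j(y,e)=\frac1{a_jn_j}\sum_{t=1}^{n_j}c_j(y)_t\,\psi_j(\tau_{e-n_j+t}).$$
For $y\in Y_{j+1}$, let $R_j(y)\in\{\pm1\}^{n_{j+1}}$ be the concatenation of the call signs of its children. Let $\chi$ be continuous, equal to 0 on $(-\infty,1/2]$, and equal to 1 on $[3/4,\infty)$. Define
$$f_j(i)=\operatorname{clip}_{[-1,1]}\Big(\sum_{d=1}^{n_{j+1}}\ \sum_{y\in Y_{j+1}}\chi\big(T_{j+1}(y,i-d)\big)\,R_j(y)_d\Big).\tag{10}$$
This is a continuous function of the $2n_{j+1}$ gaps before index $i$.

Given the infinite past, let $\tau_i$ have density $e^{-\tau}q(\tau\mid\text{past})$, where
$$q(\tau\mid\text{past})=1+2\sum_{j\ge0}a_jf_j(i)\psi_j(\tau)\in[1/2,3/2].\tag{11}$$
Under the density $e^{-\tau}$, the $\psi_j$ are orthogonal, with mean 0 and second moment $1/2$. So (11) defines a probability density, and
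$$\mathbb E[\psi_j(\tau_i)\mid\text{past}]=a_jf_j(i).\tag{12}$$
The series converges uniformly, so $q$ is continuous on $[0,\infty]\times[0,\infty]^{\mathbb N}$. If two pasts share their last $k$ gaps, their values of $q$ differ by at most
$$4\sum_{j:\,2n_{j+1}>k}a_j=O(\omega(k)).\tag{13}$$

*Step 3: the rule sustains the signal.* Fix a hierarchy. Let $C_j\in\{\pm1\}^{\mathbb Z}$ be obtained by writing $c_j(y)$ on each level-$j$ block with letter $y$. Put $\Delta_j=n_1+\dots+n_j$ and $S_j(i)=C_j(i+\Delta_j)$. Since $\Delta_0=0$, this agrees with the earlier definition of $S_0$.

For $i\le0$, draw independent gaps from (11), with $f_j(i)$ set equal to $S_j(i)$. For $i\ge1$, use the rule (10). Then (12) holds at every index. Define the noise of a detector as
$$T_j(y,e)-\frac1{n_j}\sum_{t=1}^{n_j}c_j(y)_t\,f_j(e-n_j+t).$$
By the Azuma–Hoeffding inequality, its absolute value exceeds $1/4$ with probability at most $2\exp(-a_j^2n_j/32)\le8M_j^{-2}$.

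Fix $i\ge1$. Let $\mathcal E$ be the event that the noise is at most $1/4$ in absolute value for all $j\ge1$, all $y\in Y_j$, and all $e\in[i-2\Delta_j,i)$. Since $\Delta_j\le2n_j$,
$$\mathbb P(\mathcal E^c)\le\sum_{j\ge1}32n_j/M_j\le1/4.$$

We claim that on $\mathcal E$ we have $f_j(t)=S_j(t)$ for all $j\ge0$ and all $t\in[i-2\Delta_j,i]$. This holds for $t\le0$ by construction. We use induction on $t$, for all levels at once.

Let $t\ge1$ lie in the range for level $j$. By induction, $f_{j+1}=S_{j+1}$ at the preceding $2n_{j+1}$ indices. There is exactly one $d\in\{1,\dots,n_{j+1}\}$ for which $t-d+\Delta_{j+1}$ is the last index of a level-$(j+1)$ block. Let $y$ be the letter of that block. Then $T_{j+1}(y,t-d)\ge3/4$, while Step 1 shows that every other detector in (10) is at most $1/2$. Hence $f_j(t)=R_j(y)_d$. The index $t+\Delta_j$ is the $d$th position of the same block, so $R_j(y)_d=S_j(t)$. This proves the claim.

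In particular, $f_0(i)=S_0(i)$ on $\mathcal E$. By (12), for every $i\ge1$,
$$\mathbb E[S_0(i)\psi_0(\tau_i)]\ge\tfrac18\big(\tfrac34-\tfrac14\big)=\tfrac1{16}.$$

*Step 4: stationarity and ergodicity.* Average the laws of the pair (hierarchy, gaps) over the shifts $1,\dots,N$. The state space is compact, so these averages have a weak limit point, which is shift-invariant.

Inequality (9) passes to the limit by continuity. So does the identity
$$\mathbb E[F\,g(\tau_0)]=\mathbb E\Big[F\int_0^\infty g(\tau)\,q(\tau\mid\text{past})\,e^{-\tau}d\tau\Big],\tag{14}$$
for continuous $g$ and continuous functions $F$ of the hierarchy and of $(\tau_i)_{i<0}$. It then holds for all bounded measurable such $F$.

Up to a null set, every invariant event is determined by the hierarchy and the past gaps. Hence (14) holds in almost every ergodic component. Choose such a component in which (9) also holds.

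*Step 5: the intensity.* Given only $x=(\tau_1,\dots,\tau_i)$, the next gap has density $e^{-\tau}\bar q(\tau\mid x)$. Here $\bar q$ is the average of $q(\tau\mid(\tau_t)_{t\le0},x)$ over the law of $(\tau_t)_{t\le0}$, weighted by the product of the $i$ factors $q$ along $x$.

These weights are continuous in $x$ and lie in $[2^{-i},(3/2)^i]$. Thus $\bar q$ is continuous and takes values in $[1/2,3/2]$. As an average of values of $q$, it also satisfies the bound (13). The intensity is
$$\lambda(\tau\mid x)=\frac{\bar q(\tau\mid x)}{\int_0^\infty\bar q(\tau+t\mid x)\,e^{-t}\,dt}.$$
It is continuous on $[0,\infty]^{i+1}$ and lies in $[1/3,3]$. A uniform change of $\delta$ in $\bar q$ changes it by at most $8\delta$. Hence $\operatorname{var}_k(\lambda)=O(\omega(k))$. ∎

### 5.4 The Lower Bound

**Theorem 10** Let $\omega$ be as in (4), and fix any countable collection of tame model classes. There is a valid intensity $\lambda$ with the following properties.

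1. It satisfies $1/3\le\lambda\le3$ and $\operatorname{var}_k(\lambda)=O(\omega(k))$, and its gap sequence is stationary and ergodic.
2. For each class in the collection and all sufficiently large $n$, every model $Q$ of size at most $\exp(G(n))$ satisfies
$$d_n(P_\lambda,Q)\ge10^{-9}.$$

**Proof** Enumerate the classes, and put $s_n=\lfloor e^{G(n)}\rfloor$. For large $n$, let $\mathcal Q_n$ be the union of the sets $\mathcal N_{s_n,n}$ over the classes whose index and constant $C$ are both at most $\log n$. Since $G(n)\ge\log n$ for large $n$, condition (5) holds. Choose the codes by Lemma 7 and the process by Lemma 9. This gives property 1.

Fix a class and a large $n$. Suppose that some $Q\in\mathcal M_{s_n,n}$ has $d_n(P_\lambda,Q)<10^{-9}$. Each target gap has mean at most 3. By (1), the sum of the $n$ gaps under $Q$ has mean at most $4n$, so $Q(\max_i\tau_i>n^2)\le4/n$. By tameness, some $Q'\in\mathcal Q_n$ has $\mathrm{TV}(Q,Q')\le5/n$.

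We can therefore couple the first $n$ target gaps $x$ with $z\sim Q'$ so that
$$\mathbb E\min\{1,D(x,z)/n\}<2\cdot10^{-9}.\tag{15}$$
Add the hierarchy to this coupling by drawing it from its conditional law given $x$.

Choose $j$ with $1000n_j\le n<1000n_{j+1}$. Call a level-$j$ block inside $\{1,\dots,n\}$ *imitated* if some substring of $u(z)$ resembles its letter. Let $\Phi$ be the fraction of $\{1,\dots,n\}$ covered by imitated blocks.

*Few blocks are imitated.* With probability at least $1-1/1000$, every letter resembled by a substring of $u(z)$ is $Q'$-heavy. By Lemma 7(c), there are at most $\sqrt{M_j}$ heavy letters. By Lemma 8, they occupy an expected fraction of at most $1/100$ of the indices. Hence
$$\mathbb E\Phi\le0.011.\tag{16}$$

*Closeness forces many blocks to be imitated.* Let $w=(S_0(1),\dots,S_0(n))$, and use an alignment that attains $D(x,z)$. The function $\psi_0$ is $2\pi$-Lipschitz, and each unmatched position contributes at least 1 to $D$. Allowing for rounding, we obtain
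$$\operatorname{score}(w,u(z))\ge\sum_{i=1}^nS_0(i)\psi_0(x_i)-\frac n{1000}-(\kappa+1)D(x,z).$$
Now cut $w$ at the level-$j$ block boundaries. The incomplete blocks have total length at most $2n_j$, so (6) gives
$$\operatorname{score}(w,u(z))\le2n_j+\theta_jn+\Phi n.$$
Combining these bounds yields
$$\Phi\ge\frac1n\sum_{i=1}^nS_0(i)\psi_0(x_i)-0.023-(\kappa+1)\min\{1,D(x,z)/n\}.$$
The truncation at 1 is allowed because the right side is negative when $D(x,z)\ge n$.

Take expectations and use (9) and (15):
$$\mathbb E\Phi\ge0.0625-0.023-0.021>0.011.$$
This contradicts (16). ∎

The constant is absolute and has not been optimised. Its smallness comes mainly from allowing insertions and deletions. If gaps are compared index by index, the same proof has $2\pi$ in place of $\kappa+1$ and gives the constant $1/250$.

The classes must be fixed before the target, since the class consisting of the target alone is tame. However, all sampling programs form one class and all UNIPoint networks form another, so a single target defeats both.

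The theorem also limits learning. A fixed training algorithm maps a bit string, consisting of its data and its random seed, to a model. By Lemma 6, its outputs form a tame class. On the resulting target, it cannot reach accuracy $10^{-9}$ at horizon $n$ from fewer than $\exp(G(n))$ input bits, for any large $n$.

Call a model class a *universal generator at rate $\omega$* if the following holds. For every valid $\lambda$ with $\operatorname{var}_k(\lambda)=O(\omega(k))$ and every $\varepsilon>0$, some single model $Q$ of finite size satisfies $\sup_nd_n(P_\lambda,Q)\le\varepsilon$.

**Corollary 11**

1. UNIPoint, with the exponential, power law or sigmoid basis, is a universal generator at rate $k^{-\alpha}$ for every $\alpha>1/2$, and at rate $k^{-1/2}(\log k)^{-1}$.
2. No tame class is a universal generator at rate $k^{-\alpha}$ for any $0<\alpha<1/2$, or at rate $k^{-1/2}(\log k)^5$.
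3. At each rate in part 2, some valid target has $\liminf_nd_n(P_\lambda,P_{\hat\lambda})\ge10^{-9}$ for every UNIPoint network. Nevertheless, for each $0<\delta\le1/6$, some network has $|\hat\lambda-\lambda|\le\delta$ everywhere and loses at most $18\delta^2$ in expected log-likelihood per event.

**Proof** Part 1 follows from Theorem 4. Since $G(n)\to\infty$, every fixed size is eventually below $\exp(G(n))$. So Theorem 10 gives part 2 and the first claim of part 3. The second claim follows from Lemma 3 and the calculation in (2), with identical histories and $\lambda_-=1/3$. ∎

## 6. Conclusion

For valid intensities with fading memory, neural point processes always approximate the intensity. Whether they can always generate the process depends on the rate at which memory fades. For rates $k^{-\alpha}$ with $\alpha>1/2$, the size needed for a given accuracy is independent of the horizon. For $\alpha<1/2$, it can grow as a stretched exponential in every tame class. In that regime, held-out likelihood can be arbitrarily close to optimal while long simulations remain inaccurate.

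Our hard targets are built from random codes, and we make no claim that they are typical of applications. Two quantitative questions remain. The first is the exact boundary within the logarithmic window around $k^{-1/2}$. The second is whether the exponent $1-2\alpha$ is optimal: we prove it only as a lower bound.

## References

N. Berger, D. Conache, A. Johansson, and A. Öberg. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891, 2023.

N. Berger, C. Hoffman, and V. Sidoravicius. Non-uniqueness for specifications in $\ell^{2+\epsilon}$. *Ergodic Theory and Dynamical Systems*, 38, 2018.

S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32, 1985.

M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. *Israel Journal of Mathematics*, 84, 1993.

Z. Chen, G. Fang, and W. Yu. On non-asymptotic theory of recurrent neural networks in temporal point processes. arXiv:2406.00630, 2024.

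N. Du, H. Dai, R. Trivedi, U. Upadhyay, M. Gomez-Rodriguez, and L. Song. Recurrent marked temporal point processes: Embedding event history to vector. In *KDD*, 2016.

J. Feldman. New $K$-automorphisms and a problem of Kakutani. *Israel Journal of Mathematics*, 24, 1976.

P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. *Neural Networks*, 108, 2018.

V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56, 2009.

A. Johansson and A. Öberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Mathematical Research Letters*, 10, 2003.

A. Johansson, A. Öberg, and M. Pollicott. Unique Bernoulli $g$-measures. *Journal of the European Mathematical Society*, 14, 2012.

A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

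Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. In *ICLR*, 2021.

H. Mei and J. Eisner. The neural Hawkes process: A neurally self-modulating multivariate point process. In *NeurIPS*, 2017.

T. Omi, N. Ueda, and K. Aihara. Fully neural network based model for general temporal point processes. In *NeurIPS*, 2019.

D. S. Ornstein and B. Weiss. How sampling reveals a process. *Annals of Probability*, 18, 1990.

O. Shchur, M. Biloš, and S. Günnemann. Intensity-free learning of temporal point processes. In *ICLR*, 2020.

A. Soen, A. Mathews, D. Grixti-Cheng, and L. Xie. Universal approximation with neural intensity point processes. arXiv:2007.14082, 2020.

A. Soen, A. Mathews, D. Grixti-Cheng, and L. Xie. UNIPoint: Universally approximating point processes intensities. In *AAAI*, 2021.

Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
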